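# Bandwidth sharing: minimum potential delay can mean exponential actual delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

Massoulié and Roberts proposed minimum potential delay sharing with the aim of reducing mean transfer times. We evaluate it under Poisson arrivals and exponential document sizes with route-dependent means. At any fixed load, however light, we construct networks with $L$ links and at most $2L$ routes where its mean transfer time exceeds that of proportional fairness by a factor $e^{\Omega(L)}$. The same holds for max-min fairness and for every $\alpha$-fair criterion with $\alpha>0$, $\alpha\ne1$. If $\Gamma$ is the ratio of the largest link capacity to the smallest, the mean number of transfers in these networks is at least $\Gamma^{|1-1/\alpha|-\delta}$, where $\delta>0$ can be chosen arbitrarily small. For $\alpha>1$ we prove an upper bound showing that this exponent is best possible. For minimum potential delay the exponent is $1/2$.

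## 1 Introduction

A bandwidth sharing criterion is defined for a fixed population of flows, but users judge it by how long their transfers take while that population changes. Massoulié and Roberts [7] introduced a criterion meant to bridge this gap: minimize the sum of the reciprocals of the flow rates, which they call the potential delay. Their conclusion gives the reduction of mean transfer time under random traffic as its motivation. We ask how much of this aim the criterion can guarantee.

The natural setting is the flow-level model of [8]. Minimum potential delay is the case $\alpha=2$ of the $\alpha$-fair family of Mo and Walrand [9], which also contains Kelly's proportional fairness [6] ($\alpha=1$) and max-min fairness ($\alpha=\infty$). All these criteria are stable whenever every link is loaded below capacity [2, 4, 5], so stability does not separate them.

Their delays have mostly been compared on special topologies. Max-min fairness is found preferable to proportional fairness on a linear network in [8], and further small examples are studied in [3]. Verloop and Núñez-Queija [12] find $\alpha$-fair policies close to optimal on small linear networks. For general topologies, Shah, Tsitsiklis and Zhong [11] prove exponential tail bounds on the number of flows for every finite $\alpha>0$, with constants that depend on the network and its traffic. For proportional fairness, Wang et al. [13] obtain heavy-traffic bounds linear in the number of links. We know of no earlier lower bound for an unweighted $\alpha$-fair criterion that is superpolynomial in the size of the network at fixed load.

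We show that every $\alpha\neq1$ can produce a mean number of transfers exponential in the number of links, at arbitrarily light load. On the same networks the mean under proportional fairness is at most linear. Proportional fairness is therefore the only member of the family that admits a bound polynomial in the numbers of links and routes.

In our networks, one set of routes blocks a second, which accumulates work and then blocks a third. This mechanism is familiar from unstable priority networks [10] and from exponential lower bounds for stable packet scheduling protocols under adversarial traffic [1]. Here there are no priorities, weights or adversary, so the burst must arise from Poisson traffic and survive its fluctuations. Two devices ensure this. Auxiliary "guard" routes keep later disturbances from catching up with the burst, and a nearly linear Lyapunov function shows that the network empties ahead of it.

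These are worst-case results. Capacities and mean document sizes in the examples span an exponential range, the constant in the exponent is small, and the lower bound comes from rare, very large bursts. For $\alpha>1$ we show that the wide range of capacities is unavoidable.

Section 2 describes the model and recalls the bound for proportional fairness. Section 3 contains the construction and the lower bound. Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Bandwidth sharing under random traffic

This section fixes notation and recalls a standard drift argument.

### 2.1 Network model

There are $L$ links, with capacities $C_l>0$, and $R$ routes, each a nonempty set of links. We write $\Gamma=\max_l C_l/\min_l C_l$.

Transfers arrive on route $r$ as a Poisson process of rate $\nu_r>0$. Their sizes are exponential with mean $\sigma_r$, and all arrival processes and sizes are independent. Put $\rho_r=\nu_r\sigma_r$. The network has *load at most* $\rho_*$ if $\sum_{r\ni l}\rho_r\le\rho_*C_l$ for every link $l$.

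When the numbers of flows in progress are $n=(n_r)$, route $r$ receives bandwidth $\Lambda_r(n)$, shared equally among its flows. We require $\sum_{r\ni l}\Lambda_r\le C_l$, and $\Lambda_r=0$ if $n_r=0$. Thus $n$ is a Markov process in which $n_r$ increases at rate $\nu_r$ and decreases at rate $\Lambda_r/\sigma_r$.

### 2.2 Sharing objectives

For $0<\alpha<\infty$, the $\alpha$-fair allocation maximizes $\sum_r n_rU(\Lambda_r/n_r)$, where $U'(\lambda)=\lambda^{-\alpha}$. By the Kuhn-Tucker theorem there are prices $p_l\ge0$, zero on unsaturated links, such that

$$(n_r/\Lambda_r)^\alpha=\sum_{l\in r}p_l\qquad\text{whenever } n_r>0. \tag{1}$$

The case $\alpha=\infty$ is max-min fairness: every flow crosses a saturated link on which no flow is faster. Here we let $p_l$ be the reciprocal of the largest flow rate on $l$ if $l$ is saturated, and zero otherwise. Then

$$n_r/\Lambda_r=\max_{l\in r}p_l\qquad\text{whenever } n_r>0. \tag{2}$$

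At load below one the process is positive recurrent for every $\alpha\in(0,\infty]$ [2, 4, 5]. Let $N_\alpha$ be the stationary mean of $\sum_r n_r$. By Little's law the mean transfer time is $N_\alpha/\sum_r\nu_r$, so $N_\alpha/N_1$ is also the ratio of mean transfer times.

### 2.3 Proportional fairness

Given nonnegative functions $\phi_r$, the function $\sum_r\sigma_r\sum_{m=1}^{n_r}\phi_r(m)$ has drift

$$\sum_r\big[\rho_r\phi_r(n_r+1)-\Lambda_r\phi_r(n_r)\big]. \tag{3}$$

We use the Foster-Lyapunov moment bound: if (3) is at most $b-\psi(n)$ for a constant $b$ and a function $\psi\ge0$, then $\mathbb E\psi(n)\le b$ in stationarity.

For $\alpha<\infty$ and any feasible allocation $z>0$, optimality of $\Lambda$ and concavity give the inequality used in [2]:

$$\sum_r (n_r/z_r)^\alpha(z_r-\Lambda_r)\le0. \tag{4}$$

Take $\alpha=1$, $z_r=\rho_r/\rho_*$ and $\phi_r(m)=m/z_r$. By (4), the drift (3) is at most $R\rho_*-(1-\rho_*)\sum_rn_r$. Hence, at load at most $\rho_*<1$,

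$$N_1\le \frac{R\rho_*}{1-\rho_*}, \tag{5}$$

whatever the capacities and mean sizes.

## 3 Networks with exponential delay

We now show that no other $\alpha$-fair criterion satisfies a bound like (5). Write $\gamma=|1-1/\alpha|$, with $1/\infty=0$.

**Theorem 1.** *Let $\alpha\in(0,\infty]$ with $\alpha\ne1$, let $0<\rho_*<1$ and let $0<\delta<\gamma$. There exist an integer $M$ and a number $\chi\ge2$ such that, for every sufficiently large $K$, there is a network of load at most $\rho_*$ with the following properties. It has $L=M(K+2)$ links and at most $2L$ routes, each of at most $M+1$ links. Its capacity ratio is $\Gamma=\chi^{K+1}$, and*

$$N_\alpha\ge\Gamma^{\gamma-\delta}.$$

*In particular, $N_\alpha/N_1\ge e^{c_0L}$ for some $c_0>0$ independent of $K$.*

The proof occupies Sections 3.1 to 3.5.

### 3.1 The network

Set

$$\beta=5^{1/\alpha},\qquad J=3\cdot10^4\beta,\qquad D=2J.$$

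The other parameters are chosen in the order $\rho,M,u,K$.

First take $\rho>0$ such that $(D+5)\rho\le\min(\rho_*,10^{-3})$ and $J^2\rho\le1$, and small enough for Lemma 3 below. That last requirement depends only on $\alpha$.

Next put $\chi=M/4$ if $\alpha>1$ and $\chi=4M$ if $\alpha<1$. Take $M$ so large that $\chi\ge2$ and

$$B:=\rho^4\chi^\gamma\ge\max\big(2,\chi^{\gamma-\delta/2}\big). \tag{6}$$

The small parameter $u>0$ will be fixed in Section 3.5, independently of $K$.

The links form *groups* $j=0,\dots,K+1$. Group $j$ consists of links $(j,1),\dots,(j,M)$, each of capacity $C_j$. The routes form *layers* $k=0,\dots,K$. Layer $k$ consists of $M$ *carriers* $(k,1),\dots,(k,M)$ and one *guard*. Each route $r$ also has a nominal rate $s_r$, used only as a unit. These data are as follows.

| | $\alpha>1$ | $\alpha<1$ |
|---|---|---|
| Capacity $C_j$ | $\chi^j$ | $\chi^{-j}$ |
| Links of carrier $(k,i)$ | $(k,i)$ and all of group $k+1$ | all of group $k$, and $(k+1,i)$ |
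| Nominal rate of carrier $(k,i)$ | $C_k$ | $C_k/M$ |
| Links of guard $k$ | all of group $k$ | all of group $k$ |
| Nominal rate of guard $k$ | $C_k$ | $C_k$ |

For a route $r$ of layer $k$, set $\sigma_r=u_rs_r$ and $\nu_r=f_r/u_r$, where

$$
\begin{aligned}
f_r&=\rho, & u_r&=u\,M^{\min(1,1/\alpha)}(\rho^2\chi^\gamma)^{-k} &&\text{for a carrier},\\
f_r&=D\rho, & u_r&=u\,\rho^{-3/2}(\rho^2\chi^\gamma)^{-k} &&\text{for the guard}.
\end{aligned}
$$

We call $W_r=u_rn_r$ the *workload* of route $r$ and $x_r=\Lambda_r/s_r$ its *speed*. The workload has drift $f_r-x_r$. For guard $k$ we also denote workload and speed by $G_k$ and $y_k$. Quantities belonging to nonexistent layers are zero.

The capacity constraint of link $(j,i)$ reads

$$
\frac4M\sum_{i'}x_{j-1,i'}+y_j+x_{j,i}\le1\quad(\alpha>1),\qquad
4x_{j-1,i}+y_j+\frac1M\sum_{i'}x_{j,i'}\le1\quad(\alpha<1). \tag{7}
$$

Hence all speeds are at most 1, and the load is at most $(D+5)\rho\le\rho_*$.

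The intended behaviour is the following. While the carriers of layer $k$ clear a large backlog, they block layer $k+1$, which builds up a backlog of its own. Each such step multiplies the duration of the burst by about $\rho$ and the number of flows in it by about $\rho^3\chi^\gamma$. The contribution of the burst to $N_\alpha$ is thus multiplied by about $B$.

### 3.2 Properties of the allocation

Define the *weight* $v_r$ of a route of layer $k$ to be $\rho^{2k}W_r$ for a carrier and $g_k=\rho^{2k+3/2}G_k$ for the guard. Weights are merely rescaled flow counts, and the allocation remains the unweighted one of Section 2.2. Rescale the prices by

$$q_{j,i}=u\,(MC_jp_{j,i})^{1/\alpha},\qquad q_j=\Big(\frac1M\sum_iq_{j,i}^\alpha\Big)^{1/\alpha}.$$

Since $\chi^{-\gamma k}=C_k^{1/\alpha-1}$, substitution in (1) gives, for nonempty routes,

$$
\frac{g_k}{y_k}=q_k,\qquad
\frac{v_{k,i}}{x_{k,i}}=
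\begin{cases}(q_{k,i}^\alpha+4q_{k+1}^\alpha)^{1/\alpha},&\alpha>1,\\[2pt]
(q_k^\alpha+4q_{k+1,i}^\alpha)^{1/\alpha},&\alpha<1.\end{cases} \tag{8}
$$

For $\alpha=\infty$, put $q_{j,i}=up_{j,i}$ and $q_j=\max_iq_{j,i}$. By (2), equation (8) then holds with $\max(q_{k,i},q_{k+1})$ on the right. The arguments below cover this case when power means are read as maxima.

A *class* is either a single guard or the set of all carriers of one layer. For a class $c$, let $A_c$, $V_c$ and $X_c$ be the largest workload, weight and speed among its routes. For the carriers of layer $k$ we write $A_k,V_k,X_k$. Two classes are *neighbours* if they use a common group. Each class has at most five neighbours, including itself.

**Lemma 1.** *The following hold in every state.*

*(a) Within a class $c$, speed is a nondecreasing function of weight, and $x_rV_c\ge X_cv_r$.*

*(b) If class $c$ uses group $j$, then $q_jX_c\le V_c$.*

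*(c) If $q_j>0$, then $4X_{j-1}+y_j+X_j\ge1$. In all cases $q_j\le4V_{j-1}+g_j+V_j$.*

*(d) If $v_{k,i}\ge V_k/2>0$ for all $i$, then $X_k/2\le x_{k,i}\le X_k\le1/2$ for all $i$, and*

$$V_k\le2\beta X_k\max(q_k,q_{k+1}).$$

*(e) Every class $c$ with $A_c>0$ has a neighbour $c'$ such that $X_{c'}\ge1/6$ and $A_{c'}\ge\rho^4A_c/(6\beta M^{1/\alpha})$.*

**Proof:** (a) Only carriers need consideration. The carriers of a layer use separate links in one of their two groups; we say that they are *split* there. The links of that group all carry the same other routes, so each leaves the same residual speed $\xi$ for its carrier.

By (8), a nonempty carrier satisfies $x_r\le\min(\xi,v_r/q')$, where $q'\ge0$ is the contribution of the other group and does not depend on $r$. Equality holds, because the carrier's own link is either saturated or has price zero. Speed is therefore a nondecreasing concave function of weight that vanishes at zero. This gives both claims.

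(b) If the routes of $c$ cross the whole of group $j$, the claim follows directly from (8). Otherwise $c$ is split at $j$, and we may assume $q_jX_c>0$. Choose $i$ with $q_{j,i}\ge q_j$. Link $(j,i)$ is saturated, so the route $r\in c$ that uses it has $x_r=\xi\ge X_c$. By (8), $q_jX_c\le q_{j,i}x_r\le v_r\le V_c$.

(c) If $q_j>0$, one of the constraints (7) of group $j$ is tight. This gives the first claim. Multiplying by $q_j$ and applying (b) gives the second.

(d) By (a), $x_{k,i}\ge X_k/2$. The constraints of group $k+1$ give $\min_ix_{k,i}\le1/4$, so $X_k\le1/2$. Every ratio $v_{k,i}/x_{k,i}$ is at least $V_k/(2X_k)$. By (8), the power mean of order $\alpha$ of these ratios is $(q_k^\alpha+4q_{k+1}^\alpha)^{1/\alpha}$, which is at most $\beta\max(q_k,q_{k+1})$.

(e) Apply (8) to a route of maximal weight in $c$, using $x_r\le1$ and $q_{j,i}\le M^{1/\alpha}q_j$. We obtain $V_c\le\beta M^{1/\alpha}q_j$ for some group $j$ used by $c$. By (c), some class $c'$ using this group has $X_{c'}\ge1/6$. By (b), $V_{c'}\ge q_j/6$. Finally, the ratios of weight to workload in neighbouring classes differ by a factor of at most $\rho^{-4}$. □

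### 3.3 Smoothed workloads

We study the process on the time interval $[0,1]$. Put

$$\tilde W_r(t)=W_r(0)+\int_0^t\big(f_r-x_r(t')\big)\,dt'.$$

This function is continuous and piecewise linear, with slope between $-1$ and $f_r$. The difference $W_r-\tilde W_r$ is a martingale whose predictable quadratic variation grows at rate $u_r(f_r+x_r)\le2u_r$. Let $k(r)$ be the layer of $r$, and set

$$\zeta=\max_r\sup_{t\le1}\rho^{-k(r)}|W_r(t)-\tilde W_r(t)|.$$

By Doob's inequality and (6), for every initial state and every $K$,

$$\mathbb E\zeta^2\le8\sum_ru_r\rho^{-2k(r)}\le8u(M^2+\rho^{-3/2})\sum_{k\ge0}B^{-k}\le16u(M^2+\rho^{-3/2}). \tag{9}$$

Until the end of Section 3.4, fix a sample path and a positive number $\varepsilon\ge\zeta$. Write $\varepsilon_k=\varepsilon\rho^k$, so that $|W_r-\tilde W_r|\le\varepsilon_k$ in layer $k$.

For a class $c$, let $\tilde A_c=\max(0,\max_{r\in c}\tilde W_r)$. We write $\tilde A_k$ and $\tilde G_k$ for this quantity in the two classes of layer $k$. Define $\theta\in(0,1)$ and $H\ge1$ by

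$$\big(6\beta M^{1/\alpha}\rho^{-4}\big)^\theta=2,\qquad H^\theta=\frac{4}{\rho(1-\rho^\theta)}.$$

Neither depends on $u$ or $K$. We measure the backlog in layers $k,\dots,K$ by

$$\Phi_k=\Big(\sum_{c\text{ in layers}\ \ge k}\tilde A_c^{\,1+\theta}\Big)^{1/(1+\theta)}.$$

Call layer $k$ *aligned* at a given time if the smoothed workloads of its carriers then differ by at most $(H+1)\varepsilon_k$.

**Lemma 2.** *Let $0\le t\le t'\le1$.*

*(a) $\Phi_k(t')\le\max(\Phi_k(t),H\varepsilon_k)+3D\rho(t'-t)$.*

*(b) If $X_{k-1}<1/6$ on $[t,t']$, then $\Phi_k(t')\le\max\big(\Phi_k(t)-10^{-3}(t'-t),\,H\varepsilon_k\big)$.*

*(c) If $\Phi_k(t)\le H\varepsilon_k$, then layer $k$ is aligned at time $t$. An aligned layer remains aligned.*

**Proof:** Sums range over the classes in layers $k,\dots,K$, and $\varepsilon_c$ is the error bound for the layer of $c$. Put

$$S=\sum_c\tilde A_c^\theta,\qquad E=\sum_c\varepsilon_c^\theta.$$

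Then $S\ge\Phi_k^\theta$, and the definition of $H$ gives $2E\le\rho(H\varepsilon_k)^\theta$.

At a given time, assign to each class with $A_c>0$ a neighbour $c'$ as in Lemma 1(e). The choice of $\theta$ gives $A_c^\theta\le12A_{c'}^\theta X_{c'}$. Call $c$ *exceptional* if $c'$ lies outside layers $k,\dots,K$. Only the two classes of layer $k$ can be exceptional, and only when $X_{k-1}\ge1/6$. Let $S_e\le2\Phi_k^\theta$ be the contribution of the exceptional classes to $S$.

Each class serves as $c'$ at most five times, and $A_c^\theta\ge\tilde A_c^\theta-\varepsilon_c^\theta$. Therefore

$$60\sum_cA_c^\theta X_c\ge S-S_e-E. \tag{10}$$

Let $r$ maximize $\tilde W_r$ in class $c$. If $A_c\ge4\varepsilon_c$, then both $W_r$ and $\tilde A_c$ are at least $A_c/2$, and Lemma 1(a) gives $x_r\ge X_c/2$. If $A_c<4\varepsilon_c$, then $A_c^\theta X_c/4\le\varepsilon_c^\theta$. In both cases

$$\tilde A_c^\theta x_r\ge\tfrac14A_c^\theta X_c-\varepsilon_c^\theta.$$

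Combining this with (10) and $f_r\le D\rho\le10^{-3}$, we obtain at almost every time

$$\Phi_k^\theta\,\frac{d\Phi_k}{dt}\le D\rho S-\frac{S-S_e}{240}+2E\le D\rho S_e-2\cdot10^{-3}(S-S_e)+2E.$$

When $\Phi_k\ge H\varepsilon_k$ we have $2E\le\rho\Phi_k^\theta$. The derivative of $\Phi_k$ is then at most $3D\rho$, and at most $-10^{-3}$ if no class is exceptional. This proves (a) and (b).

The first claim of (c) follows from $-\varepsilon_k\le\tilde W_{k,i}\le\Phi_k$. For the second, suppose that $\tilde W_{k,i}-\tilde W_{k,i'}>2\varepsilon_k$. Then $W_{k,i}>W_{k,i'}$, so $x_{k,i}\ge x_{k,i'}$ by Lemma 1(a). The difference therefore cannot increase while it exceeds $2\varepsilon_k$. □

### 3.4 Propagation of a burst

Say that layer $k$ is *ready at time $t$ with amplitude $\tau$* if the following four conditions hold.

- (R1) $\tau\le\tilde A_k(t)\le3\tau$ and $D\tau\le\tilde G_k(t)\le3D\tau$.
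- (R2) $X_{k-1}\le1/16$ throughout $[t,t+J\tau]$.
- (R3) $\Phi_{k+1}(t)\le\rho\tau$.
- (R4) Layers $k$ and $k+1$ are aligned at time $t$.

Conditions on nonexistent layers are void.

**Lemma 3.** *The following holds for all $\rho$ below a threshold depending only on $\alpha$. Suppose that layer $k<K$ is ready at time $t$ with amplitude $\tau$, where $t+(J+1)\tau\le1$ and $(H+3)\varepsilon_k\le\rho^3\tau$. Then layer $k+1$ is ready at some time in $[t,t+J\tau]$, with an amplitude $\tau^+\in[\rho\tau,J\rho\tau]$.*

**Proof:** Constants in $O(\cdot)$ depend only on $\alpha$. Divide all weights and prices $q$ by $\rho^{2k}$, so that $V_k=A_k$. Put $h=D\rho^{3/2}\tau$. As $\rho\to0$, $h$ is small compared with $\rho\tau$ and large compared with $\rho^2\tau$.

On the interval $I=[t,t+(J+1)\tau]$, condition (R1) and the bounds on slopes give $D\tau/4\le G_k\le4D\tau$. Likewise, (R3) shows that all workloads in layer $k+1$ are $O(\rho\tau)$. Hence, on $I$,

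$$h/4\le g_k\le4h,\qquad V_{k+1}+g_{k+1}=O(\rho^3\tau). \tag{11}$$

*Step 1: the carriers of layer $k$ drain.* Consider a time in $[t,t+J\tau]$ at which $\tilde A_k\ge h/100$. Then $A_k\ge h/125$. By alignment, the workloads of the carriers differ by at most $(H+3)\varepsilon_k\le\rho^3\tau\le A_k/2$. Lemma 1(d) therefore applies, and $X_k\le1/2$.

Since $q_k\ge g_k>0$, Lemma 1(c) and (R2) give $y_k\ge1/4$. Using (8), (11) and Lemma 1(c), we find

$$q_k\le16h\le2000A_k,\qquad q_{k+1}\le4A_k+O(\rho^3\tau)\le2000A_k. \tag{12}$$

By Lemma 1(d), every carrier of layer $k$ has speed at least $1/(8000\beta)$. The slope of $\tilde A_k$ thus lies between $-1/2$ and $-3/J$.

Let $t_1$ and $t_2$ be the first times after $t$ at which $\tilde A_k$ equals $20\beta h$ and $h/100$, respectively. These slope bounds and (R1) give

$$t+\tfrac32\tau\le t_1\le t_2\le t+J\tau,\qquad t_2-t_1=O(\rho^{3/2}\tau). \tag{13}$$

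We show that layer $k+1$ is ready at time $t_2$ with amplitude $\tau^+=\frac23\rho(t_2-t)$. By (13), this amplitude lies in the required range.

*Step 2: layer $k+1$ fills.* On $[t,t_1]$ we have $A_k>16\beta h\ge\beta q_k$, by (12). Lemma 1(d) gives $A_k\le\beta\max(q_k,q_{k+1})$, so $q_{k+1}\ge A_k/\beta\ge h$. By Lemma 1(b) and (11),

$$X_{k+1}+y_{k+1}=O(\rho^{3/2})\quad\text{on }[t,t_1]. \tag{14}$$

Speeds are at most 1 on $[t_1,t_2]$. Hence every route of layer $k+1$ satisfies

$$\int_t^{t_2}x_r=O(\rho^{3/2}\tau)=O(\rho^{1/2}\tau^+).$$

Its smoothed workload at time $t$ lies between $-\rho^3\tau$ and $\rho\tau\le\tau^+$. Its input $f_r(t_2-t)$ equals $\frac32\tau^+$ for a carrier and $\frac32D\tau^+$ for the guard. This proves (R1) for layer $k+1$.

*Step 3: guard $k$ holds back the carriers of layer $k$.* The interval $[t_2,t_2+J\tau^+]$ is contained in $I$, because $J^2\rho\le1$. On this interval

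$$A_k\le h/100+\rho J\tau^++\varepsilon_k=h/100+O(\rho^2\tau)\le h/64.$$

Lemma 1(b) and $q_k\ge g_k\ge h/4$ now give $X_k\le1/16$. This is (R2) for layer $k+1$, and it holds whatever happens in the earlier layers.

*Step 4: the later layers empty.* By (R3), $\Phi_{k+2}(t)\le\rho\tau$. By (14), Lemma 2(b) applies to $\Phi_{k+2}$ on $[t,t_1]$. This interval has length at least $\tau$, and $\rho\le10^{-3}$, so $\Phi_{k+2}(t_1)\le H\varepsilon_{k+2}$.

Lemma 2(c) now gives (R4) for layer $k+1$. Finally, Lemma 2(a) and (13) give

$$\Phi_{k+2}(t_2)\le\rho^3\tau+O(\rho^{5/2}\tau)\le\rho^2\tau\le\rho\tau^+,$$

which is (R3). □

### 3.5 The stationary regime

It remains to show that bursts start often enough.

**Proof of Theorem 1:** Let $\Phi_k^*$ be defined like $\Phi_k$, with the true workloads in place of the smoothed ones. It is a function of the current state.

Run the stationary process, and apply Lemma 2(b) with $k=0$ and $\varepsilon\downarrow\zeta$. Since $\Phi_0(0)=\Phi_0^*(0)$ and $|\Phi_0-\Phi_0^*|\le3\zeta$, we obtain

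$$\Phi_0^*(1)-\Phi_0^*(0)\le-\min\big(\Phi_0^*(0),10^{-3}\big)+(H+3)\zeta.$$

The left side is integrable, since its absolute value is at most $\sum_r|W_r(1)-W_r(0)|$. It is a difference of identically distributed variables, so truncation and dominated convergence show that its mean is zero. Thus, in stationarity,

$$\mathbb E\min(\Phi_0^*,10^{-3})\le(H+3)\,\mathbb E\zeta. \tag{15}$$

Now fix

$$\tau_0=\frac1{4J},\qquad\varepsilon=\frac{\rho^3\tau_0}{H+3},\qquad\eta=\frac{\rho\varepsilon}2.$$

By (9) and (15), we can choose $u$, independently of $K$, so small that:

- $\mathbb P(\zeta\le\varepsilon)\ge1/2$ from every initial state;
- $\mathbb P(\Phi_0^*\le\eta)\ge1/2$ in stationarity;
- $u_r\le\eta$ for every route of layer 0.

Let $\mathcal S$ be the set of states in which

$$W_{0,i}\in[\tau_0,\tau_0+\varepsilon]\ \text{ for all }i,\qquad G_0\in[D\tau_0,D\tau_0+\varepsilon],\qquad\Phi_1^*\le\rho\varepsilon.$$

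To bound its stationary probability $\pi(\mathcal S)$, generate the departures of each route $r$ by thinning an independent Poisson process of rate $1/u_r$. This is possible because $x_r\le1$. Put $T=\eta/(2\rho(M+D)K)$, and consider three independent events for the stationary process.

1. At time 0, $\Phi_0^*\le\eta$.
2. The total workload arriving in layers $1,\dots,K$ during $[0,T]$ is at most $\eta$.
3. During $[0,T]$, each carrier of layer 0 receives exactly $\lceil\tau_0/u_r\rceil$ arrivals, guard 0 receives exactly $\lceil D\tau_0/u_r\rceil$ arrivals, and layer 0 has no potential departures.

The first event has probability at least $1/2$. So does the second, by Markov's inequality. The third has probability at least $c_1K^{-m_0}$, where $m_0$ is the total number of prescribed arrivals, and $c_1>0$ and $m_0$ do not depend on $K$. Together the three events place the state in $\mathcal S$ at time $T$. Hence

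$$\pi(\mathcal S)\ge\tfrac14c_1K^{-m_0}. \tag{16}$$

Now start from a state of $\mathcal S$, and suppose that $\zeta\le\varepsilon$. Layer 0 is ready at time 0 with amplitude $\tau_0$. By repeated use of Lemma 3, each layer $k$ is ready at a time $T_k$ with an amplitude $\tau_k$, where

$$\rho^k\tau_0\le\tau_k\le2^{-k}\tau_0,\qquad T_k\le J\sum_{j<k}\tau_j.$$

The hypotheses of the lemma hold at every step, since

$$T_k+(J+1)\tau_k\le2(J+1)\tau_0\le1,\qquad (H+3)\varepsilon_k=\rho^{3+k}\tau_0\le\rho^3\tau_k.$$

By (R1), $G_K\ge\tau_K$ throughout $[T_K,T_K+\tau_K]$. Counting only the flows of guard $K$, we get

$$\int_0^1\sum_rn_r(t)\,dt\ \ge\ \frac{\tau_K^2\,\rho^{3/2}(\rho^2\chi^\gamma)^K}{u}\ \ge\ \frac{\tau_0^2\rho^{3/2}}u\,B^K.$$

The stationary mean of the left side is $N_\alpha$. By (16) and (6), for some $c_2>0$ independent of $K$,

$$N_\alpha\ge c_2K^{-m_0}\chi^{(\gamma-\delta/2)K}.$$

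For large $K$ this exceeds $\chi^{(\gamma-\delta)(K+1)}=\Gamma^{\gamma-\delta}$. The number of routes is $(M+1)(K+1)\le2L$, so the comparison with $N_1$ follows from (5). □

**Remark 1.** *No fixed amount of overprovisioning removes the effect. Multiply all capacities in the network of Theorem 1 by $2\rho_*$. By (5), proportional fairness still holds at most $2L$ transfers on average. It therefore remains exponentially better when given an arbitrarily small fixed fraction of the capacity.*

**Remark 2.** *As in [7], routes are sets of links. To make them paths in an acyclic graph, order the links lexicographically and join links that are consecutive on some route by a connector of capacity $2\max_jC_j$. Connectors are never saturated. This at most triples $L$ and doubles $\Gamma$.*

## 4 Upper bounds

For $\alpha>1$, Theorem 1 is close to the worst case. The proof adapts the drift arguments of [2, 4, 11], discarding routes that are too slow to matter.

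**Theorem 2.** *Let $1<\alpha\le\infty$ and $0<\rho_*<1$. There is a constant $b$, depending only on $\alpha$ and $\rho_*$, such that every network of load at most $\rho_*$ satisfies*

$$N_\alpha\le b\,R^2\log(2R)\,\min\{\Gamma,(bR)^L\}^{1-1/\alpha}.$$

**Proof:** Constants $b_1,b_2,\dots$ are positive and depend only on $\alpha$ and $\rho_*$. Put $\eta=(1-\rho_*)/4$ and $\kappa=(1-2\eta)/\rho_*>1$. Let $C(r)$ be the smallest capacity on route $r$, and fix a route $r_0$.

Start with $\underline C=C(r_0)$. As long as some $C(r)$ lies strictly between $\eta\underline C/R$ and $\underline C$, lower $\underline C$ to that value. This happens at most $L$ times, so in the end

$$C(r_0)/\underline C\le\Gamma':=\min\{\Gamma,(R/\eta)^L\}.$$

Let $\mathcal U=\{r:C(r)\ge\underline C\}$. The other routes receive at most $\eta\underline C$ in total. They therefore leave at least $(1-\eta)C_l$ on every link $l$ used by $\mathcal U$. In every state, the vector

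$$z_r=\kappa\rho_r+\eta\underline C/R,\qquad r\in\mathcal U,$$

is thus feasible for these residual capacities. It also satisfies $z_{r_0}/z_{\min}\le R\Gamma'/\eta$. Below, sums range over $\mathcal U$, and $\phi_r=0$ outside $\mathcal U$.

Suppose first that $\alpha<\infty$. The allocation to $\mathcal U$ is optimal for the residual capacities, so (4) holds on $\mathcal U$. With $\phi_r(m)=(m/z_r)^\alpha$, the drift (3) is at most

$$\sum_rz_r^{1-\alpha}\big[\kappa^{-1}(n_r+1)^\alpha-n_r^\alpha\big]\le\sum_rz_r^{1-\alpha}\big[b_1-b_2n_r^\alpha\big].$$

Hence $\mathbb En_{r_0}^\alpha\le(b_1/b_2)R(z_{r_0}/z_{\min})^{\alpha-1}$. Jensen's inequality gives $\mathbb En_{r_0}\le b_3R(\Gamma')^{1-1/\alpha}$.

Suppose now that $\alpha=\infty$. Put $Y_r=n_r/z_r$ and $Y=\max_{r\in\mathcal U}Y_r$. If $Y>0$, consider a slowest flow of $\mathcal U$. All flows of $\mathcal U$ on its bottleneck link have the same rate, and together they fill the residual capacity. Since $z$ is feasible, this rate is at least $1/Y$. Thus $\Lambda_r/z_r\ge Y_r/Y$ on $\mathcal U$.

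Choose a positive integer $d\le b_4\log(2R)$ with $R^{1/d}\le\kappa^{1/3}$. By Hölder's inequality,

$$\sum_r\frac{\Lambda_r}{z_r}Y_r^d\ge\Big(\sum_rY_r^{d+1}\Big)^{d/(d+1)}\ge\kappa^{-1/3}\sum_rY_r^d.$$

Distinguishing whether or not $1/z_r\le(\kappa^{1/(3d)}-1)Y_r$, we also have

$$(Y_r+1/z_r)^d\le\kappa^{1/3}Y_r^d+(b_5d/z_{\min})^d.$$

With $\phi_r(m)=z_r^{-1}(m/z_r)^d$, the drift (3) is therefore at most

$$R(b_5d/z_{\min})^d-(\kappa^{-1/3}-\kappa^{-2/3})\sum_rY_r^d.$$

It follows that $\mathbb EY_{r_0}\le b_6d/z_{\min}$, and so $\mathbb En_{r_0}\le b_7R\log(2R)\,\Gamma'$.

In both cases, summing over $r_0$ completes the proof. □

**Remark 3.** *The networks of Theorem 1 have $R=O(\log\Gamma)$. For $\alpha>1$, the smallest exponent $a$ for which a bound $N_\alpha\le\mathrm{poly}(R)\,\Gamma^a$ holds at a fixed positive load is therefore exactly $1-1/\alpha$. This equals $1/2$ for minimum potential delay and $1$ for max-min fairness.*

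**Remark 4.** *For $\alpha>1$ and fixed load, the supremum of $N_\alpha$ over networks with $L$ links and at most $2L$ routes lies between $e^{\Omega(L)}$ and $e^{O(L\log L)}$.*

## 5 Conclusion

On the static linear network studied in [7], minimum potential delay lies between proportional and max-min fairness. Under random traffic its worst case is intermediate too, in a precise sense. Up to polynomial factors in the number of routes, the growth exponents of the mean number of transfers in the capacity ratio are $0$, $1/2$ and $1$ for proportional fairness, minimum potential delay and max-min fairness, respectively. Any positive exponent is enough, in our construction, to make the mean transfer time exponentially larger than under proportional fairness. Minimizing potential delay thus gives no polynomial approximation guarantee for actual delay.

Three questions remain open. The first is whether the logarithm in the exponent of Remark 4 is needed. The second is whether the exponent of Theorem 1 is also sharp for $\alpha<1$. The third is whether minimum potential delay admits a polynomial bound when all routes have the same document size distribution, a case that our construction does not cover.
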